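# The Largest Argument-Blind Classes for Reducing Circumscription to Stable Models and Stable Models to Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Palla showed that circumscription agrees with the first-order stable model semantics on canonical formulas, and that almost universal sentences can be translated into logic programs. Both conditions are *argument-blind*: they ignore the arguments of atoms and initial universal quantifiers. We replace each of them by the best possible condition of this kind. First, we determine the largest argument-blind class of sentences on which the two semantics agree, with a separate criterion for each direction. This class contains a sentence whose finite stable models are not those of any canonical sentence with the same signature and intensional predicates. Second, we determine the largest argument-blind class of sentences whose stable models, finite and infinite, can be described by a logic program with auxiliary symbols. Membership in either class can be decided in polynomial time.

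## 1. Introduction

Circumscription (McCarthy, 1980) and the first-order stable model semantics (Ferraris, Lee, & Lifschitz, 2011) select models of a sentence by similar second-order conditions, but neither condition implies the other. Lee and Palla (2012) proved that they are equivalent for *canonical* formulas. They also gave a translation of *almost universal* sentences into logic programs, and combined the two results to compute the situation calculus and the event calculus with answer set solvers.

Other work handles arbitrary formulas at a price. Circumscription can be embedded in the stable model semantics if the formula is rewritten (Zhang, Zhang, Ying, & Zhou, 2011; Wan, Xiao, Yuan, Zhang, & Zhang, 2014), and any sentence can be translated into a logic program if only finite structures matter (Zhang et al., 2011). These results do not tell us when a sentence, as it is written, means the same under both semantics, or when a translation exists over all structures.

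We cannot expect a decidable answer to the first question for individual sentences. If $p$ does not occur in $G$, the two semantics of $G\to p\lor\neg p$ relative to $p$ agree exactly when $G$ is unsatisfiable. Syntactic conditions such as canonicality, almost universality and tightness avoid this difficulty by looking only at the positions of predicate names, and not at their arguments. We call such conditions *argument-blind*, and we answer both questions completely at this level.

First, we show that minimal models are stable if every positive occurrence of an intensional predicate is strictly positive, and that stable models are minimal if no "critical" edge of a certain graph lies on a cycle. Canonical formulas have no critical edges at all. Once predicates that cannot become true are removed, each condition is also necessary for its conclusion to hold under all choices of arguments. The gain over canonical formulas is one of expressive power, even on finite structures.

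Second, we divide the intensional predicates into "blocks" of mutually recursive predicates. After the same kind of removal, a translation into logic programs exists under all choices of arguments exactly when the sentence is, on each block, either almost universal or "linear." In every other case, a suitable choice of arguments expresses the well-foundedness of trees, which no logic program can do.

Section 2 reviews the background and defines argument-blind classes. Section 3 compares circumscription with stable models, and Section 4 treats translations into logic programs. Section 5 discusses related work. The proofs are in Appendix A.

## 2. Circumscription, Stable Models and Argument-Blind Classes

Formulas are built from atoms, equalities and $\bot$ using $\land,\lor,\to,\forall,\exists$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. Signatures are finite, and different quantifiers in a formula bind different variables. We fix a nonempty finite list $\mathbf p$ of *intensional* predicates. For $S\subseteq\mathbf p$, an *$S$-atom* is an atom whose predicate is in $S$.

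The *depth* of an occurrence is the number of implications that have it in their antecedents. The occurrence is *positive* if its depth is even, *negative* if it is odd, and *strictly positive* if it is $0$. A formula is *negative on $S$* if no $S$-atom is strictly positive in it.

### 2.1 Review: Circumscription and Stable Models

Let $\mathbf u$ be a list of predicate variables matching $\mathbf p$. The formula $\mathbf u<\mathbf p$ says that each $u_i$ is contained in $p_i$, at least one of them properly. Define

$$\mathrm{CIRC}[F;\mathbf p]=F\land\neg\exists\mathbf u(\mathbf u<\mathbf p\land F(\mathbf u)),\qquad
\mathrm{SM}[F;\mathbf p]=F\land\neg\exists\mathbf u(\mathbf u<\mathbf p\land F^*(\mathbf u)).$$

Here $F(\mathbf u)$ is $F$ with $\mathbf u$ in place of $\mathbf p$. The operation $^*$ makes the same replacement in atomic formulas, commutes with $\land,\lor,\forall,\exists$, and satisfies $(G\to H)^*=(G^*\to H^*)\land(G\to H)$. The models of the two sentences are the *minimal* and the *stable* models of $F$. They need not be Herbrand models.

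### 2.2 Review: Canonical and Almost Universal Formulas

A formula is *canonical* if every occurrence of a $\mathbf p$-atom has depth at most $1$, and those in the scope of a strictly positive $\lor$ or $\exists$ have depth $0$.

**Fact 1** (Lee & Palla, 2012, Theorem 1) *The minimal models of a canonical sentence are exactly its stable models.*

A positive occurrence of $\exists xG$ or a negative occurrence of $\forall xG$ is *singular*. A formula is *almost universal relative to $S$* if each singular occurrence is contained in a subformula (possibly itself) that is negative on $S$.

A *logic program* is a finite set of disjunctive rules with negation, identified with the conjunction of their universal closures. We call a second-order sentence of signature $\sigma$ *programmable* if its models are exactly the $\sigma$-reducts of the models of $\mathrm{SM}[\Pi;\mathbf q]$, for some logic program $\Pi$ and list $\mathbf q$. The program may use additional predicate and function constants.

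**Fact 2** (Lee & Palla, 2012, Theorem 7) *If a sentence $F$ is almost universal relative to $\mathbf q$, then $\mathrm{SM}[F;\mathbf q]$ is programmable.*

### 2.3 Variants and Cores

**Definition 1** The *skeleton* of a sentence is obtained by erasing the arguments of all atoms and equalities, the variables that follow quantifiers, and the initial universal quantifiers. Sentences with the same skeleton are *variants* of each other; the arity of a predicate may differ between them. A class of sentences is *argument-blind* if it is closed under taking variants.

The canonical sentences form an argument-blind class, and so do the almost universal ones.

One variant will serve as a test case for all others. Let $\mathbf x_i$ be the variables of the quantifiers above the $i$-th occurrence of an atom or equality in $F$, and let $z$, $c$, $f_i$ be new. Replace that occurrence by $q(f_i(z,\mathbf x_i))$ if its predicate is $q$, and by $f_i(z,\mathbf x_i)=c$ if it is an equality. Prefixing $\forall z$ gives the *generic variant* $F^\sharp$.

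An exact criterion has to disregard parts of a sentence that can never matter. To *simplify* a formula, apply the following rules from the atoms outward, where $Q$ is a quantifier:

$$\begin{array}{rcl}
\bot\land G,\quad G\land\bot,\quad Qx\bot&\mapsto&\bot,\\
\top\lor G,\quad G\lor\top,\quad \bot\to G,\quad G\to\top,\quad Qx\top&\mapsto&\top,\\
\top\land G,\quad G\land\top,\quad \bot\lor G,\quad G\lor\bot,\quad \top\to G&\mapsto&G.
\end{array}$$

The result is $\bot$, $\top$, or a *reduced* formula, that is, one in which $\bot$ occurs only as the consequent of an implication. Surviving atoms keep their depth.

For $Z\subseteq\mathbf p$, let $F|Z$ be the result of replacing all $(\mathbf p\setminus Z)$-atoms by $\bot$ and simplifying. Define $F\langle Z\rangle$ in the same way, but replace only the negative occurrences of these atoms.

**Definition 2** Let $Z_0=\emptyset$, and obtain $Z_{i+1}$ from $Z_i$ by adding the intensional predicates that occur positively in $F\langle Z_i\rangle$. Let $Z_\infty=\bigcup_i Z_i$. The *minimal core* of $F$ is $F^{\mathrm m}=F|Z_\infty$.

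For stable models we need a different construction. The *$Z$-enabled* formulas are defined recursively:

- an atomic formula is $Z$-enabled unless it is $\bot$ or a $(\mathbf p\setminus Z)$-atom;
- every implication is $Z$-enabled;
- $G\land H$ is $Z$-enabled if both parts are, $G\lor H$ if at least one is, and $QxG$ if $G$ is.

The *guards* of a strictly positive occurrence are the antecedents of the implications that have it in their consequents. Let $\mathrm{der}(F)$ be the least $Z\subseteq\mathbf p$ that contains every intensional predicate having a strictly positive occurrence all of whose guards are $Z$-enabled.

**Definition 3** Let $F_0=F|\mathbf p$ and $F_{i+1}=F_i|\mathrm{der}(F_i)$. The *stable core* $F^{\mathrm s}$ is the first $F_i$ such that every intensional predicate occurring in $F_i$ belongs to $\mathrm{der}(F_i)$.

For instance, $\forall x(p(x)\lor\neg p(x))$ is its own stable core, and its minimal core is $\top$. Each iteration makes at most $|\mathbf p|$ changes, so both cores can be computed in polynomial time. The skeleton of each core depends only on the skeleton of $F$.

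## 3. Equivalence of Circumscription and the Stable Model Semantics beyond Canonical Formulas

### 3.1 Direct and Layered Sentences

**Definition 4** A sentence is *direct* if every positive occurrence of a $\mathbf p$-atom in it is strictly positive.

**Definition 5** Let $\alpha$ be a strictly positive and $\beta$ a negative occurrence of a $\mathbf p$-atom in $F$. A strictly positive subformula $K$ of $F$ *links* $\alpha$ to $\beta$ if

1. $K$ is $G\to H$, with $\beta$ in $G$ and $\alpha$ in $H$; or
2. $K$ is a disjunction with $\alpha$ and $\beta$ on different sides; or
3. $K$ is $\exists xG$, with both $\alpha$ and $\beta$ in $G$.

All links are *critical*, except those of the first kind in which $\beta$ is strictly positive in $G$. The *link graph* has the vertex set $\mathbf p$ and, for each link, an edge from the predicate of $\alpha$ to the predicate of $\beta$. The edge is critical if the link is. The sentence $F$ is *layered* if no critical edge lies on a cycle.

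There is also a finer graph for each interpretation $I$. Its vertices are the ground atoms $q(\boldsymbol\xi)$ true in $I$, where $q\in\mathbf p$ and $\boldsymbol\xi$ is a tuple of elements of the universe. Suppose that $K$ links $\alpha$ to $\beta$, and fix values for the free variables of $K$. We draw an edge from each vertex that $\alpha$ denotes for some values of its remaining variables to each vertex that $\beta$ denotes for some, possibly different, values of its remaining variables. Again the edge is critical if the link is.

We say that $F$ is *layered in $I$* if no walk in this graph traverses critical edges infinitely often. Every such walk projects to a walk in the finite link graph, so a layered sentence is layered in every interpretation.

**Theorem 1** *Let $F$ be a sentence.*

*(a) If $F$ is direct, then every minimal model of $F$ is stable.*

*(b) If $I$ is a stable model of $F$ and $F$ is layered in $I$, then $I$ is minimal.*

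*In particular, $\mathrm{CIRC}[F;\mathbf p]\leftrightarrow\mathrm{SM}[F;\mathbf p]$ is logically valid whenever $F$ is direct and layered.*

A canonical sentence is direct and has no critical links, so Fact 1 is a special case.

**Example 1** Let $\mathbf p=(p,q)$ and consider

$$p(c)\land\forall x\big(p(x)\to p(f(x))\big)\land\forall y\big(p(y)\to q(y)\big)\land\exists z\big(\neg p(z)\land q(z)\big).\tag{1}$$

In its minimal models, $p$ is the set of points reachable from $c$, and $q$ has exactly one more point. The sentence is not canonical. It is direct, and its only critical edge goes from $q$ to $p$ and lies on no cycle. Hence its minimal and stable models coincide.

**Example 2** Theorem 1 and its proof apply unchanged to many-sorted languages. In the event calculus, as presented by Lee and Palla (2012, Section 3.1), $\mathit{Happens}$ is circumscribed in a canonical formula $\Delta$ whose links connect only atoms with the same timepoint. Add to $\Delta$ the non-canonical axiom

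$$\forall t\big(\mathit{Happens}(\mathit{Call},t)\to\exists a(\neg \mathit{Happens}(\mathit{Leave}(a),t)\land \mathit{Happens}(\mathit{Answer}(a),t+1))\big).$$

The result is direct, and every new edge goes from time $t+1$ to time $t$. So the two semantics still agree on all interpretations in which the timepoints are the natural numbers with the usual arithmetic.

### 3.2 The Largest Argument-Blind Class

When applied to the cores, the two conditions are exact.

**Theorem 2** *Let $F$ be a sentence.*

*(a) The following are equivalent: (i) for every variant of $F$, all minimal models are stable; (ii) all finite minimal models of $F^\sharp$ are stable; (iii) $F^{\mathrm m}$ is direct.*

*(b) The following are equivalent: (i) for every variant of $F$, all stable models are minimal; (ii) all finite stable models of $F^\sharp$ are minimal; (iii) $F^{\mathrm s}$ is layered.*

*Consequently, the sentences with a direct minimal core and a layered stable core form the largest argument-blind class on which circumscription and the stable model semantics coincide. Membership in this class is decidable in polynomial time.*

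Lee and Palla observe that a non-canonical formula can often be rewritten as a canonical one, and that this is always possible without quantifiers. The next theorem shows that no such rewriting covers our class, even if it only has to preserve the finite minimal models.

**Theorem 3** *No sentence of the signature $\{c,f,p,q\}$ that is canonical relative to $(p,q)$ has the same finite minimal models, or the same finite stable models, as (1).*

## 4. Translating Sentences into Logic Programs

An occurrence in $F$ is *$S$-open* if every implication that has it in its antecedent has a consequent that is not negative on $S$. An $S$-open occurrence of a formula is *$S$-live* if that formula is itself not negative on $S$. Equivalently, no subformula containing the occurrence is negative on $S$. Thus $F$ is almost universal relative to $S$ iff it has no $S$-live singular occurrence.

**Definition 6** Let $R\subseteq S\subseteq\mathbf p$. The set $R$ is *closed in $S$* if it contains every member of $S$ that has an $R$-open negative occurrence in $F$. A nonempty set $S$ is a *block* of $F$ if only $\emptyset$ and $S$ are closed in $S$.

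Two disjoint occurrences are *joined* if the smallest subformula containing both is a positive occurrence of a disjunction or implication, or a negative occurrence of a conjunction. These are the connectives that become disjunctions in classical negation normal form.

**Definition 7** A sentence $F$ is *linear relative to $S$* if no $S$-live negative occurrence of an atom

- (L1) lies inside a singular occurrence, or
- (L2) is joined to an $S$-live singular occurrence, or
- (L3) is joined to another $S$-live negative occurrence of an atom.

A block $S$ is *tame* if $F$ is almost universal or linear relative to $S$.

**Theorem 4** *For any sentence $F$, the following are equivalent:*

*(i) $\mathrm{SM}[G;\mathbf p]$ is programmable for every variant $G$ of $F$;*

*(ii) $\mathrm{SM}[F^\sharp;\mathbf p]$ is programmable;*

*(iii) every block of $F^{\mathrm s}$ is tame.*

*Condition (iii) is decidable in polynomial time.*

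So (iii) describes the largest argument-blind class to which Fact 2 extends. The proof constructs the program.

**Example 3** Sentence (1) is neither almost universal relative to $(p,q)$ nor tight. It is its own stable core, and its blocks are $\{p\}$ and $\{q\}$. It is almost universal relative to the first and linear relative to the second. By Theorems 1 and 4, its circumscription is programmable.

**Example 4** With $p$ as the only intensional predicate, the sentence

$$\forall x\exists y\big(e(x,y)\land p(y)\big)\land\forall vw\big(p(v)\land e(v,w)\to p(w)\big)$$

is linear relative to $\{p\}$, so its stable models are programmable. If a second $p$-atom is conjoined to the antecedent, the block is no longer tame, and the generic variant has no translation.

## 5. Related Work

Theorems 1 and 2 strengthen the theorem on canonical formulas of Lee and Palla (2012), which extends a propositional result of Lee and Lin (2006). The embeddings of Zhang et al. (2011) and Wan et al. (2014) apply to all circumscriptions, but they replace the given formula by a different one. Our theorems compare the two semantics of the same formula.

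The form of the layering condition comes from stratification (Apt, Blair, & Walker, 1988). Its closest predecessor for rules is the negative acyclicity of Inoue and Sakama (1998), which restricts recursion through negation as failure in the head. The term "critical edge," and the idea of excluding paths with infinitely many such edges, are taken from Harrison and Lifschitz (2019). They use them to give sufficient conditions for the agreement of two versions of the stable model semantics on a class of infinitary rules. Our graph is defined for arbitrary first-order sentences, the comparison is with circumscription, and Theorem 2 provides a converse.

Besides Fact 2, translations into logic programs are known for existential quantifiers in rule bodies (Cabalar, 2009) and for arbitrary sentences over finite structures (Zhang et al., 2011). The stable models of a tight sentence are first-order definable (Ferraris et al., 2011), and hence programmable. Zhang and Zhang (2017) study the expressive power of logic programs with auxiliary symbols, and note that they do not capture all $\Sigma^1_2$ properties of infinite structures. Theorem 4 determines exactly which skeletons guarantee a translation.

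The decomposition into blocks is a version of the splitting lemma of Ferraris, Lee, Lifschitz, and Palla (2009), and blocks are similar in spirit to elementary loops (Gebser, Lee, & Lierler, 2011). Fandinno and Lifschitz (2023) show that splitting must take nested antecedents into account, as Definition 6 does. Our treatment of linear blocks rests on the familiar fact that dual Horn clauses have a greatest solution when they have any.

## 6. Conclusion

We have found the largest argument-blind classes for both steps of the reduction of circumscription to logic programs, and each can be recognized in polynomial time. Any further extension must either inspect arguments, as Theorem 1(b) does, or restrict the vocabulary or the interpretations. In particular, our counterexamples use function constants and non-Herbrand models, and we make no optimality claim for Herbrand models alone.

## Appendix A. Proofs

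### A.1 Satisfaction by Pairs

Fix a universe, with a name for each element, and an interpretation of the non-intensional symbols. An interpretation is then given by its set $T$ of true ground $\mathbf p$-atoms. An *instance* of a formula is obtained by substituting names for its free variables.

For $X\subseteq T$, write $(X,T)\models K$ if $K^*(\mathbf u)$ holds when $\mathbf u$ is given by $X$ and $\mathbf p$ by $T$. For atomic $K$ this means $X\models K$. The clauses for $\land,\lor,\forall,\exists$ are the usual ones, and

$$(X,T)\models G\to H\quad\text{iff}\quad T\models G\to H,\ \text{ and }\ (X,T)\models G\text{ implies }(X,T)\models H.$$

We have $(T,T)\models K$ iff $T\models K$. A model $T$ of $F$ satisfies $\mathrm{SM}[F;S]$ iff there is no $X\subsetneq T$ such that $(X,T)\models F$ and $T\setminus X$ consists of $S$-atoms.

For a sentence $K$, consider the ground atoms denoted by instances of the occurrences of $\mathbf p$-atoms in $K$. Let $\mathrm{Str}(K)$ collect those from strictly positive occurrences, $\mathrm{Ind}(K)$ those from the other positive occurrences, and $\mathrm{Neg}(K)$ those from negative occurrences. Part (a) of the next lemma is well known.

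**Lemma 1** *Let $X\subseteq Y\subseteq T$ and $U=T\setminus X$.*

*(a) If $(X,T)\models K$, then $T\models K$. The converse holds if $\mathrm{Str}(K)\cap U=\emptyset$.*

*(b) If $X\models K$ and $\mathrm{Neg}(K)\cap U=\emptyset$, then $(Y,T)\models K$.*

*(c) If $(Y,T)\models K$, $\mathrm{Ind}(K)\cap U=\emptyset$ and $\mathrm{Str}(K)\cap Y\subseteq X$, then $X\models K$.*

**Proof.** Each part is an induction on $K$ in which only the case $K=G\to H$ is not immediate.

(a) The first claim holds by definition. For the converse, suppose that $T\models K$ and $(X,T)\models G$. Then $T\models G$, so $T\models H$, and $(X,T)\models H$ by induction.

(b) If $T\not\models G$, then $(Y,T)\models K$ by (a). Suppose that $T\models G$. No atom of $U$ occurs positively in $G$, so $X\models G$ by classical monotonicity. Hence $X\models H$. By induction $(Y,T)\models H$, and so $(Y,T)\models K$.

(c) Suppose that $X\models G$. Since $\mathrm{Neg}(G)\subseteq\mathrm{Ind}(K)$, part (b) gives $(Y,T)\models G$. Hence $(Y,T)\models H$, and $X\models H$ by induction. □

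Using (a), one checks directly that each simplification rule preserves satisfaction by pairs.

### A.2 Proof of Theorem 1

(a) If $X\subsetneq T$ and $(X,T)\models F$, then $X\models F$ by Lemma 1(c) with $Y=X$. So a model that is not stable is not minimal.

(b) Let $F$ be layered in a model $T$, and suppose that $X\subsetneq T$ and $X\models F$. We show that $T$ is not stable.

Consider the subgraph induced by $U=T\setminus X$. It has a vertex from which no critical edge of the subgraph can be reached, since otherwise we could build a walk that traverses critical edges infinitely often. Let $W$ be the set of vertices reachable from that vertex in the subgraph, including the vertex itself. Then

$$\text{every edge from $W$ to $U$ is non-critical and ends in $W$.}\tag{2}$$

Let $Y=T\setminus W$, so that $X\subseteq Y\subsetneq T$. We prove by induction that, for every instance $K$ of a strictly positive subformula of $F$,

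$$X\models K\ \text{ and }\ T\models K\quad\text{imply}\quad(Y,T)\models K.$$

The case $K=F$ gives the result. By Lemma 1(a), we may assume that $\mathrm{Str}(K)$ meets $W$.

- If $K$ is atomic, use $X\subseteq Y$. The cases of $\land$ and $\forall$ follow by induction.
- Let $K=G\to H$, and suppose that $(Y,T)\models G$. As $\mathrm{Str}(H)$ meets $W$, (2) gives $\mathrm{Ind}(G)\cap U=\emptyset$ and $\mathrm{Str}(G)\cap U\subseteq W$. So $X\models G$ by Lemma 1(c), and $T\models G$ by Lemma 1(a). Thus $X$ and $T$ satisfy $H$, and $(Y,T)\models H$ by induction.
- Let $K=G\lor H$ with, say, $T\models G$. If $\mathrm{Str}(G)$ misses $W$, apply Lemma 1(a). If $X\models G$, apply the induction hypothesis. Otherwise $X\models H$, and $\mathrm{Neg}(H)\cap U=\emptyset$ by (2). Then $(Y,T)\models H$ by Lemma 1(b).
- Let $K=\exists xG$. By (2), $\mathrm{Neg}(K)\cap U=\emptyset$, and Lemma 1(b) applies. □

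### A.3 Properties of the Cores

**Lemma 2** *The sentences $F$ and $F^{\mathrm m}$ have the same minimal models, and every stable model of $F^{\mathrm m}$ is a stable model of $F$. The sentences $F$ and $F^{\mathrm s}$ have the same stable models, and every minimal model of $F^{\mathrm s}$ is a minimal model of $F$.*

**Proof.** If $T$ contains only $Z$-atoms, then $F$ and $F|Z$ are satisfied by the same pairs of subsets of $T$. So $T$ is minimal, or stable, for one of them iff it is for the other. All minimal and all stable models of $F|Z$ contain only $Z$-atoms, because no other intensional predicate occurs in $F|Z$. It therefore suffices to prove the following two claims; the second is applied to each $F_i$ of Definition 3.

*A minimal model $T$ of $F$ contains only $Z_\infty$-atoms.* Let $X$ be the set of $Z_\infty$-atoms of $T$. Replacing negative occurrences by $\bot$ weakens a formula, so $T\models F\langle Z_\infty\rangle$. This formula contains no intensional predicate outside $Z_\infty$, so $X$ satisfies it too. The replaced atoms are false in $X$, so $X\models F$. Hence $X=T$.

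*A stable model $T$ of $F$ contains only $\mathrm{der}(F)$-atoms.* Let $Z=\mathrm{der}(F)$, and let $X$ be the set of $Z$-atoms of $T$. By induction, a formula that has an instance satisfied by $(X,T)$ is $Z$-enabled.

Now consider the strictly positive subformulas whose guards are all $Z$-enabled. We show by induction that each of their instances that is true in $T$ is satisfied by $(X,T)$. For atoms this follows from the definition of $Z$. For an instance $G\to H$, suppose that $(X,T)\models G$. Then $G$ is $Z$-enabled and $T\models H$, so the induction hypothesis applies to $H$. The other cases are immediate. Hence $(X,T)\models F$, and $X=T$. □

### A.4 Fillings

All our counterexamples for $F^\sharp$ are built from propositional formulas. Let $D$ be a set of natural numbers containing $0,1,2$. The *fillings* of a formula over $D$ are defined as follows.

- The fillings of an atom with predicate $q\in\mathbf p$ are $\bot$ and $q(n)$ for $n\in D\setminus\{0\}$.
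- The only filling of $\bot$ is $\bot$. The fillings of any other atomic formula are $\bot$ and $\top$.
- A filling of $G\odot H$, for a binary connective $\odot$, is $G'\odot H'$, where $G'$ and $H'$ are fillings of $G$ and $H$.
- A filling of $\forall xG$ is $\bigwedge_{n\in D}G_n$, and a filling of $\exists xG$ is $\bigvee_{n\in D}G_n$, where the $G_n$ are arbitrary fillings of $G$.

Satisfaction by pairs is defined by the same clauses as before. A *descendant* of $F$ is a formula obtained from $F$ by any sequence of simplifications and replacements of occurrences of $\mathbf p$-atoms by $\bot$.

**Lemma 3** *For each $n\in D$, let $\Phi_n$ be a filling of a descendant of $F$. The non-intensional symbols of $F^\sharp$ can be interpreted on $D$ so that, whenever $X\subseteq T$ and $T$ contains no atom $q(0)$,*

$$(X,T)\models F^\sharp\quad\text{iff}\quad(X,T)\models\Phi_n\text{ for all }n\in D.$$

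*The values $f_i(n,\dots)$ depend only on $\Phi_n$, and the other non-intensional symbols have a fixed interpretation.*

**Proof.** Each $\Phi_n$ is satisfied by the same pairs as some filling of $F$. Indeed, $\bot$ is a filling of any $\mathbf p$-atom, and a simplification step can be undone by filling the discarded part arbitrarily. So assume that $\Phi_n$ is a filling of $F$.

Interpret $c$ as $1$ and each non-intensional predicate as $\{1\}$. Values $\boldsymbol\xi$ for $\mathbf x_i$ select a leaf of $\Phi_n$ that fills the $i$-th occurrence. Let $f_i(n,\boldsymbol\xi)$ be $0$ if this leaf is $\bot$, $1$ if it is $\top$, and $m$ if it is $q(m)$. By induction on subformulas, the instance of $F^\sharp$ for $z=n$ is evaluated exactly as $\Phi_n$ is. □

Next let $C$ be reduced, and let $B=\{q(1):q\in Z\}$, where $Z\subseteq\mathbf p$ includes all intensional predicates occurring in $C$. Write $\Phi\approx\Phi'$ if $\Phi$ and $\Phi'$ are satisfied by the same pairs $(X,T)$ with $B\subseteq X$. This relation is a congruence.

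A filling is *basic* if all its atoms belong to $B$. It is then $\approx\top$ or $\approx\bot$, and we call it *true* or *false* accordingly. By induction, every subformula of $C$ has a false basic filling, and every subformula other than $\bot$ has a true one.

Let $K$ occur at depth $d$ in a subformula $G$ of $C$. Let $H_1,\dots,H_d$ be the consequents of the implications of $G$ that have $K$ in their antecedents, innermost first. Given fillings $K',H'_1,\dots,H'_d$ of these formulas, we *isolate* $K'$ by extending it along the path from $K$ up to $G$ as follows:

- use a true basic filling for the other side of a conjunction, and a false one for the other side of a disjunction;
- when coming from a consequent, use a true basic filling for the antecedent;
- when coming from an antecedent, use the appropriate $H'_j$ for the consequent;
- at a quantifier, use the same filling for all $n\in D$.

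The resulting filling $G'$ of $G$ satisfies

$$G'\approx(\cdots((K'\to H'_1)\to H'_2)\cdots)\to H'_d.\tag{3}$$

Unless stated otherwise, the $H'_j$ are false basic fillings, so that $G'\approx\neg^dK'$.

**Lemma 4** *Let $C=F^{\mathrm s}$ be reduced, and let $B=\{q(1):q\in\mathrm{der}(C)\}$. There are fillings $\Psi_q$ of $C$, for $q\in\mathrm{der}(C)$, such that a pair $(X,T)$ with $B\subseteq T$ satisfies all of them iff $B\subseteq X$.*

**Proof.** Let $Z\subseteq\mathrm{der}(C)$. Every $Z$-enabled subformula of $C$ has a basic filling that is satisfied by all $(X,T)$ with $B\subseteq T$ and $\{r(1):r\in Z\}\subseteq X$. This follows by induction. For an atomic formula use $r(1)$ or $\top$, and for an implication use a false basic filling of its antecedent.

Order $\mathrm{der}(C)$ so that each $q$ has a strictly positive occurrence whose guards are $Z$-enabled, where $Z$ is the set of predecessors of $q$. Obtain $\Psi_q$ by filling this occurrence with $q(1)$ and isolating it, using the fillings just described for the guards. Then $\Psi_q$ is a true basic filling, which proves the "if" part.

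Conversely, suppose that $(X,T)\models\Psi_q$ and that $X$ contains $r(1)$ for all predecessors $r$ of $q$. Along the path to the chosen occurrence, the guards are satisfied by $(X,T)$. The other sides of disjunctions are not, since they are false in $T$. Descending the path gives $q(1)\in X$. Induction along the order completes the proof. □

### A.5 Proof of Theorem 2

Condition (iii) depends only on the skeleton, so in both parts it implies (i) by Theorem 1 and Lemma 2. Clearly (i) implies (ii). Condition (iii) can be checked in polynomial time by computing the cores and the link graph.

It remains to refute (ii) when (iii) fails. Take $D=\{0,\dots,2|\mathbf p|\}$. By Lemma 3, it suffices to give a counterexample for a nonempty set of at most $|D|$ fillings of descendants of $F$.

**Part (a).** Let $B=\{q(1):q\in Z_\infty\}$, and consider $q\in Z_{i+1}\setminus Z_i$. The formula $F\langle Z_i\rangle$ is reduced. Its intensional predicates belong to $Z_{i+1}$, and those that occur negatively belong to $Z_i$. Obtain a filling $\Lambda_q$ of it by filling a positive occurrence of $q$ with $q(1)$ and isolating it. Let $\Lambda^\bot_q$ be the same filling with $\bot$ at that occurrence. By (3), $B\models\Lambda_q$ and $B\not\models\Lambda^\bot_q$.

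We claim that any $X\subseteq B$ satisfying all $\Lambda_q$ equals $B$. Assume inductively that $r(1)\in X$ for all $r\in Z_i$, and suppose that $q(1)\notin X$ for some $q\in Z_{i+1}\setminus Z_i$. Then $X\models\Lambda^\bot_q$. The atoms of $B\setminus X$ occur only positively in $\Lambda^\bot_q$, so $B\models\Lambda^\bot_q$, a contradiction.

If $F^{\mathrm m}$ is not direct, some $r\in\mathbf p$ occurs in it at a nonzero even depth. Isolation gives a filling $\Theta\approx\neg\neg r(2)$. Let $T=B\cup\{r(2)\}$. By the claim, $T$ is a minimal model of $\Theta$ and the $\Lambda_q$. It is not stable, because $(B,T)$ satisfies all these fillings.

**Part (b).** Suppose that $C=F^{\mathrm s}$ is not layered, and take $B$ and the $\Psi_q$ from Lemma 4.

Suppose that $K$ links an occurrence of $q$ to an occurrence of $r$. Fill them with $q(2)$ and $r(2)$, and isolate each within the immediate subformula of $K$ that contains it. Combine the two fillings into a filling of $K$. If $K=\exists xG$, do so by using the first for $n=0$ and the second for all other $n$. Finally, isolate this filling in $C$. Up to $\approx$, the result is

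$$r(2)\to q(2)$$

if the link is not critical, and one of

$$\neg\neg r(2)\to q(2),\qquad q(2)\lor\neg r(2)$$

if it is critical.

Choose a simple cycle $q_1,\dots,q_k,q_1$ whose last edge comes from a critical link. Take the fillings for its $k$ edges, together with the $\Psi_q$. Both $B$ and $T=B\cup\{q_1(2),\dots,q_k(2)\}$ are models of them, so $T$ is not minimal.

Suppose that $(X,T)$ satisfies these fillings. Then $B\subseteq X$ by Lemma 4, and the filling for the last edge gives $q_k(2)\in X$. The other fillings give $q_{k-1}(2),\dots,q_1(2)\in X$ in turn. So $X=T$, and $T$ is stable. □

### A.6 Proof of Theorem 3

By Theorem 1, it is enough to consider minimal models. Suppose that a canonical sentence $G$ has the same finite minimal models as (1).

Every canonical formula is classically equivalent to a finite conjunction of formulas $\forall\mathbf x(A\to A')$, where $p$ and $q$ occur only positively in each of $A$ and $A'$. To see this, use induction. An atomic formula, a disjunction or an existential formula can itself serve as $A'$, with $A=\top$. The antecedent of an implication can be conjoined to each $A$ obtained for its consequent. The cases of $\land$ and $\forall$ are clear. Write $G$ in this form.

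Let $M_n$ be the structure in which $f$ is a permutation with two cycles of length $n$, and $p$ and $q$ are both the cycle containing $c$. Adding any one point of the other cycle to $q$ gives a minimal model of (1), and hence of $G$. Therefore $M_n\not\models G$.

Let $M$ be a nonprincipal ultraproduct of the $M_n$. For $e$ outside $p$, let $M^e$ be $M$ with $e$ added to $q$. By Łoś's theorem, $M\not\models G$, while $M^e\models G$ for every such $e$. In $M$, the function $f$ is a bijection with no finite orbits, and $p=q$ is a union of orbits. There are infinitely many orbits both inside and outside $p$: for each $k$, points spaced $\lfloor n/k\rfloor$ apart on a cycle give $k$ different orbits.

Choose a conjunct of $G$ and a tuple $\mathbf a$ such that $M\models A(\mathbf a)\land\neg A'(\mathbf a)$. Choose an orbit $O$ outside $p$ that avoids $\mathbf a$, and let $e\in O$. Obtain $M'$ from $M$ by adding all of $O$ to both $p$ and $q$. Permuting orbits gives an isomorphism from $M$ to $M'$ that fixes $\mathbf a$, so $M'\not\models A'(\mathbf a)$.

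The extents of $p$ and $q$ in $M^e$ lie between those in $M$ and those in $M'$. By monotonicity, $M^e\models A(\mathbf a)\land\neg A'(\mathbf a)$. This contradicts $M^e\models G$. □

### A.7 Proof of Theorem 4: Constructing the Program

**Lemma 5** *If $R$ is closed in $S$, then $\mathrm{SM}[F;S]$ is equivalent to $\mathrm{SM}[F;R]\land\mathrm{SM}[F;S\setminus R]$.*

**Proof.** The direction from left to right is clear from A.1. Conversely, let $(X,T)\models F$, where $T\setminus X$ is a nonempty set of $S$-atoms. If this set has no $R$-atom, then $T$ violates $\mathrm{SM}[F;S\setminus R]$. Otherwise, obtain $Y$ by adding to $X$ all $(S\setminus R)$-atoms of $T$. It suffices to show that $(Y,T)\models F$.

We prove the following for every instance $K$ of an $R$-open occurrence: if the occurrence is positive, then $(X,T)\models K$ implies $(Y,T)\models K$; if it is negative, the converse holds.

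For a positive atom, use $X\subseteq Y$. The predicate of a negative atom is in $R$ or outside $S$, so $X$ and $Y$ agree on it. The cases of $\land,\lor,\forall,\exists$ follow by induction. So does the case $G\to H$ when $H$ is not negative on $R$, because then both $G$ and $H$ are $R$-open.

In the remaining case $K$ is negative on $R$, so $(Y,T)\models K$ iff $T\models K$ by Lemma 1(a). This settles a positive occurrence. Suppose that the occurrence is negative. Every strictly positive atom of $K$ is then an $R$-open negative occurrence in $F$. As $R$ is closed and $K$ is negative on $R$, it follows that $K$ is negative on $S$. Hence $(X,T)\models K$ iff $T\models K$ as well. □

**Lemma 6** *First-order sentences are programmable, and so is the conjunction of two programmable sentences.*

**Proof.** The first claim is Fact 2 with $\mathbf q$ empty. For the second, take two programs with disjoint sets of auxiliary symbols. Rename their intensional predicates to disjoint new lists $\mathbf q_1,\mathbf q_2$, obtaining $\Pi_1,\Pi_2$. Let $E$ say that each new predicate has the same extent as the one it replaced. Neither list occurs in the other program, so by A.1

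$$\mathrm{SM}[\Pi_1;\mathbf q_1]\land\mathrm{SM}[\Pi_2;\mathbf q_2]\land E\quad\text{is equivalent to}\quad\mathrm{SM}[\Pi_1\land\Pi_2\land\neg\neg E;\ \mathbf q_1,\mathbf q_2].$$

Fact 2 applies to the right-hand side. □

**Lemma 7** *If $F$ is linear relative to $S$, then $\mathrm{SM}[F;S]$ is programmable.*

**Proof.** Let $\mathbf u=(u_q)_{q\in S}$, and assume throughout that $u_q$ is contained in $q$. By Lemma 1(a), in forming $F^*(\mathbf u)$ we may leave unchanged every subformula that is negative on $S$. Do so, and put the result in classical negation normal form, treating the parts without $\mathbf u$ as indivisible.

The negated $\mathbf u$-atoms come from $S$-live negative atoms, and the existential quantifiers come from $S$-live singular occurrences. A disjunction with $\mathbf u$ on both sides comes from a positive disjunction, a positive implication or a negative conjunction. Linearity thus says two things. No negated $\mathbf u$-atom is in the scope of $\exists$. And if one side of a disjunction contains a negated $\mathbf u$-atom, the other side contains neither such an atom nor $\exists$.

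It follows that the formula is equivalent to the conjunction of a formula $P(\mathbf u)$ that is positive in $\mathbf u$ and finitely many clauses

$$\forall\mathbf y\big(\theta\land u_r(\mathbf t)\to u_{r_1}(\mathbf t_1)\lor\dots\lor u_{r_k}(\mathbf t_k)\big),\qquad k\ge0,\tag{4}$$

where $\theta$ does not contain $\mathbf u$. This is shown by induction on subformulas. A formula without negated $\mathbf u$-atoms can be taken as $P$, a negated $\mathbf u$-atom is a clause with $k=0$, and $\land$ and $\forall$ preserve the form. The remaining case is a disjunction with a negated $\mathbf u$-atom on one side. Its other side is equivalent to a conjunction of universally quantified clauses without negated $\mathbf u$-atoms, and distributing gives the required form.

Let $T$ be the set of true ground $S$-atoms in a model of $F$, and let $a\in T$. Let $U_a$ be the least set that contains $a$ and is closed under this rule: if $\theta$ holds in an instance of (4), and each $r_j(\mathbf t_j)$ is in $U_a$ or outside $T$, then $r(\mathbf t)\in U_a$.

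The set $T\setminus U_a$ satisfies the clauses. By induction on the generation of $U_a$, it contains every subset of $T\setminus\{a\}$ that satisfies them. Since $P$ is monotone, the model satisfies $\mathrm{SM}[F;S]$ iff

$$P\text{ is false on }T\setminus U_a\text{ for every }a\in T.\tag{5}$$

Introduce a list $\mathbf d$ of new predicates $d_{qr}$ for $q,r\in S$. Let $\Delta$ be the conjunction of the universal closures of $d_{qq}(\mathbf x,\mathbf x)$ and

$$\theta\land\bigwedge_{j=1}^k\big(d_{qr_j}(\mathbf x,\mathbf t_j)\lor\neg r_j(\mathbf t_j)\big)\to d_{qr}(\mathbf x,\mathbf t),$$

for all $q\in S$ and all clauses (4), with new variables $\mathbf x$. Relative to $\mathbf d$, this sentence is canonical and almost universal. By Fact 1, $\mathrm{SM}[\Delta;\mathbf d]$ says that $d_{qr}(\mathbf x,\mathbf z)$ holds iff $r(\mathbf z)\in U_{q(\mathbf x)}$.

Condition (5) is therefore expressed by the first-order sentence $E=\bigwedge_{q\in S}\forall\mathbf x(q(\mathbf x)\to\neg P_q)$, where $P_q$ is $P$ with each $u_r(\mathbf t)$ replaced by $r(\mathbf t)\land\neg d_{qr}(\mathbf x,\mathbf t)$. The models of $\mathrm{SM}[F;S]$ are the reducts of the models of $\mathrm{SM}[\Delta;\mathbf d]\land F\land E$. This sentence is programmable by Fact 2 and Lemma 6. □

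**Proof that (iii) implies (i).** Condition (iii) depends only on the skeleton, so it suffices to treat $F$ itself. By Lemma 2, we may replace $F$ by $F^{\mathrm s}$. Starting from $\mathbf p$, split any set that is not a block into a nonempty proper closed subset and its complement. This ends in a partition of $\mathbf p$ into blocks $S_1,\dots,S_m$. By Lemma 5, $\mathrm{SM}[F^{\mathrm s};\mathbf p]$ is equivalent to $\bigwedge_j\mathrm{SM}[F^{\mathrm s};S_j]$. Each conjunct is programmable by Fact 2 or Lemma 7, and Lemma 6 applies. □

**Deciding (iii).** An $R$-open occurrence remains open when $R$ grows. So the least closed subset containing a given predicate can be computed by iteration, and the partition above can be found in polynomial time. For the same reason, if $R$ is closed in $S$ and $S'\subseteq S$, then $R\cap S'$ is closed in $S'$. Hence no split divides a block, and every block lies in some $S_j$. Almost universality and linearity both pass from a set of predicates to its subsets. It is therefore enough to test $S_1,\dots,S_m$. □

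### A.8 Proof of Theorem 4: Necessity

Clearly (i) implies (ii). We show that (ii) implies (iii).

The interpretations of a finite signature with universe $\mathbb N$ form a Polish space under the product topology, and so do the trees of finite sequences of natural numbers. We use the following standard facts (Kechris, 1995, Sections 14 and 27). Projections of Borel sets are analytic. Continuous preimages of analytic sets are analytic. The set of trees without an infinite branch is not analytic.

**Lemma 8** *The models with universe $\mathbb N$ of a programmable sentence form an analytic set.*

**Proof.** Let $\Gamma$ be the countable set of instances of the rules of a program. A model $T$ of $\Gamma$ is stable iff, for each $a\in T$, no $X\subseteq T\setminus\{a\}$ satisfies $(X,T)\models\Gamma$. Each instance constrains only finitely many atoms. By propositional compactness, the condition for $a$ holds iff it holds with some finite $\Gamma_0\subseteq\Gamma$ in place of $\Gamma$.

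For fixed $a$ and $\Gamma_0$, the condition is decided by evaluating finitely many ground terms and atoms, so it is clopen. Hence the stable models form a Borel set, and their reducts form an analytic set. □

Suppose that $S$ is a block of $C=F^{\mathrm s}$ that is not tame. Then $C$ is reduced. Take $D=\mathbb N$, and take $B$ and the $\Psi_q$ from Lemma 4. Regard $V=\{2,3,\dots\}$ as a set of propositional variables, consisting of a variable $w$ and a variable $x_s$ for each finite sequence $s$ of natural numbers. Let

$$T=B\cup\{q(v):q\in S,\ v\in V\}.$$

Call a set $X$ with $B\subseteq X\subseteq T$ *uniform* if, for each $v\in V$, it contains either all or none of the atoms $q(v)$ with $q\in S$. We identify uniform sets with truth assignments to $V$. Let $\mathcal X$ be the family of uniform sets that make $w$ false.

**Step 1: restricting the subsets of $T$.** Consider an $R$-open negative occurrence of $r\in S$, where $R\subseteq S$, and let $v',v\in V$. Each consequent $H_j$ in (3) has a strictly positive occurrence of some $r_j\in R$, and thus a filling $\approx r_j(v)$. So $C$ has a filling that is, up to $\approx$,

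$$(\cdots((r(v')\to r_1(v))\to r_2(v))\cdots)\to r_d(v),\qquad d\text{ odd}.\tag{6}$$

All subformulas of (6) are true in $T$, so $(X,T)$ satisfies (6) iff $X$ does. If all $r_j(v)$ are in $X$, then (6) holds. If none is, then (6) holds iff $r(v')\notin X$.

Since $S$ is a block, for each nonempty $R\subsetneq S$ there is such an occurrence with $r\in S\setminus R$. Take its fillings (6) with $v'=v$, for all $v$ and all $R$. Every uniform set satisfies them. Conversely, let $B\subseteq X\subseteq T$. If $R=\{q\in S:q(v)\notin X\}$ is neither empty nor $S$, then $X$ violates the filling for $R$ and $v$.

Since $C$ is not linear relative to $S$, it has an $S$-open negative occurrence of an $S$-atom. Take also its fillings (6) with $v'=w$, for all $v$. On uniform sets they say $w\to v$.

Let $\Gamma$ be the countable set consisting of all these fillings and the $\Psi_q$. For all $X\subseteq T$ we have

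$$(X,T)\models\Gamma\quad\text{iff}\quad X=T\text{ or }X\in\mathcal X.\tag{7}$$

**Step 2: expressing clauses.** Let $\varphi$ be a possibly infinitary propositional formula over $V$. Say that an $S$-open occurrence *yields* $\varphi$ if it has a filling $K'$ such that $T\models K'$ and, for all $X\in\mathcal X$,

$$(X,T)\models K'\quad\text{iff}\quad
\begin{cases}X\models\varphi&\text{if the occurrence is positive,}\\
X\not\models\varphi&\text{if it is negative.}\end{cases}$$

Any combination of fillings true in $T$ by conjunction, disjunction or implication is true in $T$, and its value at $(X,T)$ is computed classically from the values of the parts. This gives four rules.

1. An $S$-live atom yields any $v$ if it is positive, and any $\neg v$ if it is negative.
2. If an occurrence yields $\varphi$, so does every subformula containing it. To see this, isolate its filling, with each $H'_j\approx r_j(w)$ for some $r_j\in S$. These $H'_j$ are true in $T$ and false at $(X,T)$ for $X\in\mathcal X$.
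3. If two joined occurrences yield $\varphi$ and $\psi$, then the smallest subformula containing both yields $\varphi\lor\psi$.
4. If the scope of a singular occurrence yields $\varphi_n$ for each $n\in\mathbb N$, then the singular occurrence yields $\bigvee_n\varphi_n$.

Let $\beta$ be any $S$-live negative atom, and let $G\to H$ be the innermost implication having $\beta$ in its antecedent. This implication is positive, and $H$ contains a strictly positive $S$-atom $\alpha$. In $C$, the occurrence $\alpha$ is positive, $S$-live and joined to $\beta$. In particular, $C$ yields all literals over $V$.

Because linearity fails, one of three cases applies.

*Case 1: (L1) holds for some $\beta$.* If the singular occurrence contains $G\to H$, its scope yields each $\neg v_n\lor v$, and we apply rule 4. Otherwise it lies in $G$, yields $\bigvee_n\neg v_n$, and is joined to $\alpha$. Either way, $C$ yields every clause $v\lor\bigvee_n\neg v_n$.

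Suppose now that (L1) never holds. Then every $S$-live singular occurrence is positive, since a negative one would contain an $S$-live negative atom. So each of them contains an $S$-live positive atom and yields every $\bigvee_nv_n$. There is at least one such occurrence, because $C$ is not almost universal relative to $S$.

*Case 2: (L2) holds for some $\beta$.* Then $C$ yields every clause $\neg v\lor\bigvee_nv_n$.

*Case 3: (L3) holds for some $\beta$.* Then $C$ yields every clause $\neg v\lor\neg v'$ and every clause $\bigvee_nv_n$.

**Step 3: encoding trees.** Write $\epsilon$ for the empty sequence and $sn$ for the extension of $s$ by $n$. Given a tree $\tau$, take the following clauses, all of which $C$ yields.

| Case | Clauses independent of $\tau$ | For each $s\notin\tau$ |
|---|---|---|
| 1 | $\neg x_\epsilon$, and $x_s\lor\bigvee_n\neg x_{sn}$ for all $s$ | $x_s$ |
| 2 | $x_\epsilon$, and $\neg x_s\lor\bigvee_nx_{sn}$ for all $s$ | $\neg x_s$ |
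| 3 | $\bigvee_{s\in\mathbb N^k}x_s$ for all $k\ge1$, and $\neg x_s\lor\neg x_t$ for all $s,t$ such that neither extends the other | $\neg x_s$ |

In each case the clauses are satisfiable iff $\tau$ has an infinite branch. The branch is marked by false variables in Case 1, and by true variables in the other two cases.

Add the fillings that yield these clauses to $\Gamma$. Then $T$ is a model of the resulting set, and by (7) it is stable iff $\tau$ has no infinite branch.

Enumerate the set as $(\Phi_n)_{n\in\mathbb N}$, using fixed indices for the fillings that do not depend on $\tau$ and reserving one index for each sequence $s$. At that index, put the filling for the last column if $s\notin\tau$, and a fixed member of $\Gamma$ otherwise. Together with $T$, Lemma 3 gives an interpretation $I_\tau$ with universe $\mathbb N$. Each value of each symbol in $I_\tau$ depends on the membership of at most one sequence in $\tau$. So the map $\tau\mapsto I_\tau$ is continuous, and

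$$I_\tau\models\mathrm{SM}[F^\sharp;\mathbf p]\quad\text{iff}\quad\tau\text{ has no infinite branch}.$$

Hence the stable models of $F^\sharp$ with universe $\mathbb N$ do not form an analytic set. By Lemma 8, $\mathrm{SM}[F^\sharp;\mathbf p]$ is not programmable. □
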